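# Sharper bounds for vaccine effects when adverse events break the blind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adverse events can reveal the assignment in a vaccine trial, and the reported efficacy then mixes immunological and behavioral effects. Axelrod, Obolski and Nevo (2025) bounded these effects when belief about vaccination and infection have an unmeasured common cause. We narrow their bounds. When adverse events are an instrument for belief, we give sharp bounds in closed form, which also improve on the Balke–Pearl bounds applied within each arm. Under monotone confounding by a scalar trait, we reduce the sharp bounds to a finite program and show that, for generic data, both existing bounds on each immunological effect are loose. For rare infections, the identified set is governed by a nonlinear geometric condition. This condition is valid at every incidence and yields a closed-form improvement for the total effect. We also narrow the monotonicity-based bounds when adverse events are not an instrument. In numerical examples, the new bounds establish protection where the existing ones cannot.

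## 1 Introduction

A trial participant who develops a sore arm or a fever may guess that the injection was active and take fewer precautions. Stensrud et al. (2024) defined vaccine efficacy (VE) estimands that separate this behavioral pathway from the immunological one. They identified these estimands from trials that record participants' beliefs. Axelrod, Obolski and Nevo (2025), henceforth AON, allowed an unmeasured common cause of belief and infection, and derived linear programming (LP)-based and monotonicity-based bounds. Their narrowest bounds, Propositions 3 and 4 of their paper, arise when adverse events (AEs) are an instrument for belief.

The instrumental variable literature offers some refinements. Balke and Pearl (1997) gave sharp bounds for binary variables, Richardson and Robins (2010) studied their dependence on the distribution of compliance types, and Song et al. (2024) treated categorical variables. These results apply to one vaccine arm at a time. Mealli and Pacini (2013) used auxiliary outcomes to sharpen other bounds under noncompliance.

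The monotonicity-based bounds of AON use the covariance argument of VanderWeele (2008) and correspond to the monotone treatment selection bounds of Manski and Pepper (2000). They intersect intervals across instrument levels, as do the recent binary-outcome bounds of Olivas-Martinez and Tchetgen Tchetgen (2026) under a sensitivity model. Bhattacharya et al. (2012) combine positive dependence with threshold-crossing models, which we do not assume. Psychometricians have long known that a scalar monotone latent variable implies more than nonnegative covariances (Holland and Rosenbaum, 1986; Ellis, 2014). Their inequalities involve jointly observed responses, whereas the potential outcomes here are never observed together.

We use the fact that one belief mechanism operates in both arms. Without monotonicity, this gives the exact identified set (Proposition 1). Our main results concern monotone confounding (Propositions 2–5). There the shared mechanism imposes nonlinear restrictions, which covariance signs and the instrumental variable assumptions do not imply even when combined. Proposition 6 treats the structures in which AON concluded that AEs cannot narrow the bounds.

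Section 2 reviews the framework and Section 3 explains the source of the gains. Sections 4 and 5 present the bounds, and Section 6 gives examples, one of them calibrated to the ENSEMBLE2 trial (Hardt et al., 2022). Proofs are in the Appendix.

## 2 Review of the existing framework

### 2.1 Notation

The binary variables $A,S,B,Y$ denote randomized vaccination, an AE, the belief of being vaccinated, and infection. The variable $U$ is unmeasured. *Structure (a)*, which is Figure 3a of AON, is the model

$$
S=f_S(A,\varepsilon_S),\qquad B=f_B(S,U,\varepsilon_B),\qquad Y=f_Y(A,B,U,\varepsilon_Y),
$$

with $A$, $U$ and the errors mutually independent. *Structure (b)* adds $S$ to the arguments of $f_Y$, *Structure (c)* adds $U$ to those of $f_S$, and *Structure (d)* adds both. These are their Figures 3b–3d.

Following AON, write

$$
p_{y.abs}=\Pr(Y=y\mid A=a,B=b,S=s),\qquad p_{yb.as}=\Pr(Y=y,B=b\mid A=a,S=s),
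$$

and define $p_{y.ab}$ and $p_{y.a}$ by dropping conditioning variables. We call the eight numbers $p_{1.abs}$ the *risks*. Let $\gamma_{s.a}=\Pr(S=s\mid A=a)$ and $\pi_{b.as}=\Pr(B=b\mid A=a,S=s)$. Under Structures (a) and (b), $\pi_{1.as}$ does not depend on $a$, and we denote it by $\pi_s$.

**Assumption 1** (Positivity). All $\gamma_{s.a}$, $\pi_{b.as}$ and $p_{1.ab}$ are positive.

We assume this throughout. Its last part ensures that the VEs are defined.

### 2.2 Causal estimands

A message $m\in\{0,1\}$ about vaccination status sets $B=m$ and has no other effect. Let $\theta_{am}=E(Y^{a,m})$ and $\theta=(\theta_{am})_{a,m}$. The immunological effects and the total effect are

$$
VE(m)=1-\theta_{1m}/\theta_{0m},\qquad VE_T=1-\theta_{11}/\theta_{00}. \tag{1}
$$

The *identified set* consists of the values of $\theta$ in models that satisfy the assumptions and reproduce the observed distribution. *Sharp* bounds are the infimum and supremum over this set. Except when discussing compatibility, we suppose that the set is nonempty.

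### 2.3 Existing bounds

Under Structure (a), Proposition 3 of AON optimizes (1) over the box

$$
\max_s p_{1m.as}\le\theta_{am}\le 1-\max_s p_{0m.as}. \tag{2}
$$

Their monotonicity-based bounds rest on two further assumptions. Conditional probabilities given $U$ are understood to be those defined by the structural equations.

**Assumption 2** ($U$ monotonicity). $U$ is real valued. For all $a,b,s$, both $\Pr(B=1\mid A=a,S=s,U=u)$ and $\Pr(Y=1\mid A=a,B=b,S=s,U=u)$ are nondecreasing in $u$.

**Assumption 3** (Message monotonicity). $\theta_{a0}\le p_{1.a}\le\theta_{a1}$ for $a=0,1$.

Proposition 4 of AON optimizes (1) over

$$
\max_s p_{1.a0s}\le\theta_{a0}\le p_{1.a}\le\theta_{a1}\le\min_s p_{1.a1s}. \tag{3}
$$

Two comments on Assumption 2 are needed. First, we take $U$ to be a single trait, as in AON's examples and simulations. Section 3 discusses vector $U$.

Second, AON state the condition on $Y$ only for $b=1$, but (3) also needs it for $b=0$. For example, let $B=U\sim\text{Bernoulli}(1/2)$. Let the infection probability be $(1-U)/2$ when $(a,b)=(1,0)$, and $1/2$ otherwise. All risks equal $1/2$, so (3) gives $VE(0)=0$, although $VE(0)=1/2$.

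## 3 Motivation for narrower bounds

Under Structure (a), put $e_s(u)=\Pr(B=1\mid S=s,U=u)$ and $g_{ab}(u)=\Pr(Y=1\mid A=a,B=b,U=u)$. With expectations taken over $U$,

$$
Ee_s=\pi_s,\quad E(e_sg_{a1})=p_{11.as},\quad E\{(1-e_s)g_{a0}\}=p_{10.as},\quad Eg_{am}=\theta_{am}. \tag{4}
$$

Conversely, any law of $U$ and any $[0,1]$-valued functions satisfying (4) define a model that reproduces the data. The same $e_0,e_1$ appear with all four functions $g_{am}$. The boxes (2) and (3) ignore this link.

To express the link, attach to each candidate $\theta$ four points $r_{am}=(r_{am0},r_{am1})$ of the plane:

$$
r_{a0s}=\frac{p_{1.a0s}}{\theta_{a0}},\qquad r_{a1s}=\frac{\theta_{a1}-p_{11.as}}{(1-\pi_s)\theta_{a1}} .
$$

Given the other equations of (4), the middle two are equivalent to

$$
E\{(1-e_s)g_{am}\}=(1-\pi_s)\,\theta_{am}\,r_{ams}. \tag{5}
$$

Thus $r_{ams}$ is the mean of $Y^{a,m}$ among non-believers with $S=s$, relative to its population mean. The covariance argument behind (3) says only that $r_{ams}\le1$.

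For rare infections, covariance signs cannot give more than $r_{am}\in[0,1]^2$. To see this, suppose that all four points lie in the square and that all $\theta_{am}\le\pi_0\pi_1$. Take independent $U_s\sim\text{Bernoulli}(\pi_s)$ and set

$$
e_s=U_s,\qquad g_{am}=\theta_{am}\prod_{s=0}^1\Big\{r_{ams}+\frac{1-r_{ams}}{\pi_s}U_s\Big\}.
$$

These functions take values in $[0,1]$, satisfy (4), and are nondecreasing in the vector $(U_0,U_1)$. Any further gain must therefore use the fact that $U$ is scalar.

## 4 Bounds for vaccine effects under Structure (a)

### 4.1 LP-based bounds

Define

$$
\delta=\max_{a,b}\sum_{y=0}^1|p_{yb.a0}-p_{yb.a1}|,\qquad t_b=\frac{\pi_{b.a0}+\pi_{b.a1}-\delta}{2},
$$

$$
\ell_{yab}=\max\{p_{yb.a0},\ p_{yb.a1},\ p_{yb.a0}+p_{yb.a1}-t_b\}.
$$

The number $\delta$ is a lower bound on the proportion of participants whose belief depends on having an AE. Evidence about this proportion from either arm applies to both.

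**Proposition 1.** *The data are compatible with Structure (a) if and only if $\pi_{b.as}$ does not depend on $a$ and $t_0,t_1\ge0$. The identified set is then the box $\ell_{1am}\le\theta_{am}\le1-\ell_{0am}$. In particular, the following bounds are sharp:*

$$
1-\frac{1-\ell_{01m}}{\ell_{10m}}\le VE(m)\le1-\frac{\ell_{11m}}{1-\ell_{00m}},\qquad
1-\frac{1-\ell_{011}}{\ell_{100}}\le VE_T\le1-\frac{\ell_{111}}{1-\ell_{000}} .
$$

Deleting the third term of $\ell_{yab}$ gives (2). Computing $\delta$ within one arm gives the sharp bounds for that arm alone, which are the Balke–Pearl bounds. Example 1 shows that Proposition 1 can improve substantially on both. All three coincide when $\delta=|\pi_1-\pi_0|$.

### 4.2 Monotonicity-based bounds

Let $\Theta$ be the identified set under Structure (a) and Assumptions 1–3. We first characterize it exactly.

**Proposition 2.**

*(i) $\theta\in\Theta$ if and only if $\theta$ satisfies Assumption 3 and (4) has a solution with nondecreasing $[0,1]$-valued functions and $U$ taking at most 11 values. Hence $\Theta$ is compact, and the sharp bounds are the optimal values of a finite program with polynomial constraints.*

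*(ii) Fix $m$. Suppose that, in each arm, $p_{1.am0}$, $p_{1.am1}$ and $p_{1.a}$ are distinct. Then both sharp bounds for $VE(m)$ lie strictly inside those given by (3).*

The program in (i) is not convex. Its solution has a simple description when infection is rare, as it usually is in vaccine trials.

A *chain* is a subset of $[0,1]^2$ that is totally ordered coordinatewise. Let $\mathcal C\subset\mathbb R^8$ be the set of quadruples of points that lie in the convex hull of a single chain. Define

$$
\Theta_0=\{\theta>0:\ \theta\text{ satisfies Assumption 3 and }(r_{00},r_{01},r_{10},r_{11})\in\mathcal C\}.
$$

Call a bound *incidence-free* if it is unchanged when all risks are multiplied by the same constant. The VE bounds obtained from (3) and from $\Theta_0$ have this property.

**Proposition 3.**

*(i) At every incidence, $\Theta\subset\Theta_0$, and $\Theta_0$ is contained in the box (3).*

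*(ii) Suppose that $\theta\in\Theta_0$ and its quadruple is interior to $\mathcal C$. For all sufficiently small $\lambda>0$, $\lambda\theta$ belongs to the identified set of the trial whose risks are multiplied by $\lambda$.*

*(iii) For every $\theta\in\Theta_0$, there is a sequence of models satisfying Assumptions 1–3, with the given $\gamma_{s.a}$ and $\pi_s$, whose risks and causal means converge to the given risks and to $\theta$ after division by a common factor.*

*Consequently, no valid VE bound that is incidence-free and continuous in the risks can improve on the bound obtained from $\Theta_0$.*

Every single point of the square lies in the hull of a chain, so the new restrictions involve at least two causal means. For two points they can be written out completely.

**Proposition 4.** *Two points $x,y\in[0,1]^2$ lie in the convex hull of a chain if and only if*

$$
x_0y_1+x_1y_0\le\max(x_1,y_0)+\min(x_1,y_0)\max(x_0,y_1) \tag{6}
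$$

*holds, both as written and with $x$ and $y$ exchanged. Hence every $\theta\in\Theta$ satisfies (6) for each ordered pair of its points $r_{am}$.*

If an arrow $A\to B$ is added to Structure (a), the functions $e_s$ may differ between arms. The proof of Proposition 3 then applies to one arm at a time. For that larger model, the analogue of $\Theta_0$ is fully explicit. It is given by Assumption 3, $r_{am}\in[0,1]^2$, and (6) for the pairs within each arm.

Proposition 4 is related to nontransitive dice. Reading the coordinates of a chain as two survival functions makes $(x_0,1-y_0,y_1,1-x_1)$ the winning probabilities of four independent dice arranged in a cycle. Efron's dice attain equality in (6). Trybuła (1961, 1965) solved the three-dice problem and studied longer cycles. Vuksanovic and Hildebrand (2021) describe the case of four or more dice as only partly solved, so we give a full proof.

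We now solve for the total effect. Suppose that

$$
p_{1.110}>p_{1.111}\qquad\text{and}\qquad p_{1.000}>p_{1.001}. \tag{7}
$$

This pattern is expected when an AE lowers the level of $U$ needed to believe one is vaccinated. If both inequalities are reversed, exchange the labels of $S$. Put

$$
o_s=\frac{\pi_s}{1-\pi_s},\qquad \alpha=1-\frac{p_{1.001}}{p_{1.000}},\qquad \beta=o_0\Big(\frac{p_{1.110}}{p_{1.111}}-1\Big),
$$

$$
D=\begin{cases}\max\{1-\beta+\alpha\beta,\ o_1-\alpha o_0\}&\text{if }\alpha(\beta+o_0)\le(1-\beta)o_1,\\ 1-\beta+\alpha\beta&\text{otherwise.}\end{cases}
$$

**Proposition 5.** *Under Structure (a), Assumptions 1–2 and (7), we have $\alpha\beta/D>0$ and*

$$
VE_T\ \ge\ 1-\frac{p_{1.111}}{p_{1.000}}\Big(1-\frac{\alpha\beta}{D}\Big). \tag{8}
$$

*Even under Assumption 3, no valid, continuous, incidence-free lower bound that depends only on $\pi_s$, $p_{1.11s}$ and $p_{1.00s}$ ($s=0,1$) exceeds (8).*

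The corresponding bound of AON is $1-p_{1.111}/p_{1.000}$, so the improvement is strict whenever (7) holds.

## 5 Bounds for vaccine effects under Structures (b)–(d)

For these structures, AON add the following condition.

**Assumption 4.** $E(Y^{a,m}\mid A=a,S=s)$ is nondecreasing in $s$ for all $a,m$.

They also assume $\pi_{1.a1}\ge\pi_{1.a0}$, and their Proposition 6 gives

$$
p_{1.a0}\le\theta_{a0}\le p_{1.a}\le\theta_{a1}\le p_{1.a1}. \tag{9}
$$

These bounds do not involve $S$. Assumption 4, however, makes $S$ a monotone instrument in the sense of Manski and Pepper (2000). Their method gives the validity part of the next result, and we add its sharpness under the structural model. Let

$$
\begin{aligned}
L_{a0}&=\gamma_{0.a}p_{1.a00}+\gamma_{1.a}\max_s p_{1.a0s},\\
H_{a0}&=\min\{p_{1.a},\ 1-\gamma_{0.a}\max_s p_{00.as}-\gamma_{1.a}p_{00.a1}\},\\
L_{a1}&=\max\{p_{1.a},\ \gamma_{0.a}p_{11.a0}+\gamma_{1.a}\max_s p_{11.as}\},\\
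H_{a1}&=\gamma_{0.a}\min_s p_{1.a1s}+\gamma_{1.a}p_{1.a11}.
\end{aligned}
$$

**Proposition 6.** *Under any of Structures (b)–(d) and Assumptions 1–4, $L_{am}\le\theta_{am}\le H_{am}$. This box is the identified set under Structure (b). It is also the identified set under Structure (d) if*

$$
\Pr(S=1-b,B=b\mid A=a)\le\Pr(B=b\mid A=a')\quad\text{for all }a,a',b. \tag{10}
$$

*If $\pi_{1.a1}>\pi_{1.a0}$ and $p_{1.ab0}\ne p_{1.ab1}$ for all $a,b$, then $L_{a0}>p_{1.a0}$ and $H_{a1}<p_{1.a1}$.*

In the last case, five of the six VE bounds given by (9) improve strictly. Condition (10) can be checked from the data. It holds whenever an AE never turns a believer into a non-believer.

## 6 Numerical examples

All values are population quantities.

**Example 1 (LP-based bounds).** Let $\pi_0=\pi_1=1/2$. In the placebo arm, let $p_{11.00}=p_{10.01}=0.05$ and $p_{11.01}=p_{10.00}=0.45$. In the vaccine arm, let all $p_{1b.1s}=0.15$. Then $\delta=0.8$ and $t_0=t_1=0.1$.

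Both (2) and the armwise Balke–Pearl bounds place each VE in $[-44.4\%,72.7\%]$. Proposition 1 gives $[11.1\%,63.6\%]$.

**Example 2 (A rare infection).** Let $U=0,1,2$ with probabilities $0.5,0.4,0.1$, and let $B=\mathbb I(U+S\ge2)$. Let $g_{0b}=(0,0.005,0.08)$ and $g_{1b}=0.15g_{0b}$. The placebo attack rate is 1% and $VE_T=85\%$.

The lower bound for $VE_T$ from (3) is $-35\%$. By the construction in Section 3, adding the instrumental variable constraints does not raise it. In Proposition 5, $\alpha=1$, $\beta=1/3$ and $D=1$, so $VE_T\ge10\%$.

This bound is nearly attained at the actual incidence. The same data arise when $U$ has probabilities $(199/264,\,199/825,\,1/200)$ and

$$
e_0=\Big(0,\tfrac{132}{325},\tfrac{132}{325}\Big),\quad e_1=\Big(\tfrac{99}{199},\tfrac{99}{199},1\Big),\quad g_{00}=\Big(0,0,\tfrac{130}{193}\Big),\quad g_{01}=(0,0.08,0.08),
$$

with $g_{1b}=0.15g_{0b}$. That model satisfies Assumptions 1–3 and has $VE_T\approx12.3\%$.

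**Example 3 (A disconnected identified set).** Let $\pi_0=3/8$, $\pi_1=1/2$ and $\gamma_{0.1}=2/27$. Let all placebo risks equal $\rho$, and let

$$
(p_{1.100},p_{1.101},p_{1.110},p_{1.111})=0.4\rho\,(2/3,\,1/3,\,8/3,\,8/5).
$$

Then $p_{1.1}=0.4\rho$ and $\theta_{00}=\theta_{01}=\rho$, and (3) gives $VE(1)\in[36\%,60\%]$.

The origin can be added to any chain, so the least restrictive choice of $\theta_{10}$ is $0.4\rho$. It gives $r_{10}=(2/3,1/3)$. Also $r_{11}=(z,z+2/5)$, where $z=\frac85(1-0.4\rho/\theta_{11})\in[0,3/5]$. Inequality (6) fails exactly when $1/5<z<2/5$. Therefore

$$
VE(1)\in[36\%,46.7\%]\cup[54.3\%,60\%].
$$

Each interior value is attained for small $\rho$, by the proof of Proposition 3(ii) applied to these two points with constant $g_{0b}$. Thus the identified set need not be an interval.

**Example 4 (Calibration to ENSEMBLE2).** We take the inputs of AON's semi-synthetic analysis:

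- The AE rates are 57.3% under vaccine and 22.5% under placebo.
- The trial VE is 39.3%.
- $\Pr(B=1\mid S=s,Y=1)$ is $0.2$ for $s=0$ and $0.7$ for $s=1$.

We complete the distribution by setting $(\pi_0,\pi_1)=(0.1,0.5)$, $p_{1.0}=0.01$ and $Y\perp S\mid A$. This is an illustration and does not use the participant-level trial data. Under Structure (d), the bounds are as follows.

| Estimand | From (9) | Proposition 6 (sharp) |
|---|---|---|
| $VE(0)$ | 28.5% to 53.5% | 31.7% to 46.0% |
| $VE(1)$ | 10.3% to 63.1% | 15.0% to 56.6% |
| $VE_T$ | −5.7% to 39.3% | 4.4% to 39.3% |

## 7 Discussion

AEs carry more information about vaccine effects than the existing bounds use. Under Structure (a), each arm constrains the belief mechanism of the other. With a scalar monotone confounder, the four causal means also constrain one another nonlinearly, and this effect persists as the infection becomes rare.

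Several questions remain. At a fixed incidence, we obtain the sharp monotonicity-based bounds under Structure (a) as a finite program, but not in closed form. Proposition 2(ii) does not quantify the gain, which may be small. We do not claim that Proposition 6 is sharp under Structure (c). We also do not treat sampling uncertainty, and Example 3 shows that inference should allow for disconnected sets.

## Description of contents in the appendix

Appendices A–F prove Propositions 1–6 in order. They use three standard facts.

- **Threshold representation.** Under Structure (a) and Assumption 2, the quantile transform lets us take $U$ uniform on $(0,1)$. Every nondecreasing $[0,1]$-valued function then equals $u\mapsto\Pr(X\le u)$ almost everywhere, for some random variable $X\in[0,1]$.
- **Chebyshev's inequality.** For bounded nondecreasing $e,g$ and an independent copy $U'$ of $U$,
$$2\operatorname{Cov}(e,g)=E[\{e(U)-e(U')\}\{g(U)-g(U')\}]\ge0.$$
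Equality holds only if $e(U)$ or $g(U)$ is almost surely constant.
- **Fenchel–Bunt theorem** (Hiriart-Urruty and Lemaréchal, 2001, Section A.1.3). A point in the convex hull of a connected subset of $\mathbb R^n$ is a convex combination of at most $n$ of its points.

## A Proof of Proposition 1: LP-based bounds

**Necessity.** Let $B_s=f_B(s,U,\varepsilon_B)$. The variables $B_s$ and $Y^{a,b}$ are jointly independent of $(A,S)$. Hence $p_{yb.as}=\Pr(Y^{a,b}=y,B_s=b)$, and $\pi_{b.as}$ does not depend on $a$. It follows that $\delta\le\Pr(B_0\ne B_1)$, and so

$$
0\le\Pr(B_0=B_1=b)=\tfrac12\{\pi_{b.a0}+\pi_{b.a1}-\Pr(B_0\ne B_1)\}\le t_b .
$$

The two events $\{Y^{a,b}=y,B_s=b\}$, $s=0,1$, therefore intersect with probability at most $t_b$. Their union has probability at least $\ell_{yab}$. Thus $\Pr(Y^{a,b}=y)\ge\ell_{yab}$ for $y=0,1$, which gives the box.

**Sufficiency.** Since $\delta\ge|\pi_0-\pi_1|$, we have $t_1\le\min_s\pi_s$. Let $U=(B_0,B_1)$ equal $(1,1),(0,0),(1,0),(0,1)$ with probabilities $t_1,\ t_0,\ \pi_0-t_1,\ \pi_1-t_1$. These sum to one. Set $B=B_S$.

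Fix $(a,b)$ and write $c_s=p_{1b.as}$ and $d_s=p_{0b.as}$. The definition of $\delta$ gives $\min_s c_s+\min_s d_s\ge t_b$. We can therefore choose

$$
x\in[\max(0,t_b-\min_s d_s),\ \min(t_b,\min_s c_s)],\qquad z\in[0,t_{1-b}].
$$

Give the event $Y^{a,b}=1$ the following masses:

- mass $x$ in the type $B_0=B_1=b$;
- mass $c_s-x$ in the type $B_s=b\ne B_{1-s}$, whose total mass is $c_s+d_s-t_b$;
- mass $z$ in the remaining type.

Each mass lies between zero and the mass of its type. This defines a function $g_{ab}$ satisfying (4), with $\theta_{ab}=c_0+c_1-x+z$.

As $x$ and $z$ vary, $\theta_{ab}$ fills an interval with left endpoint $\ell_{1ab}$. Because $t_{1-b}=1-\sum_s(c_s+d_s)+t_b$, the right endpoint is $1-d_0-d_1+\min(t_b,\min_s d_s)=1-\ell_{0ab}$. The four functions $g_{ab}$ can be chosen separately, so the whole box is attained. ∎

## B Proof of Proposition 2: the exact identified set

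**(i)** Sufficiency follows from (4). For necessity, take $U$ uniform. By the threshold representation of $e_s$, the vector $(Ee_s,\{E(e_sg_{ab})\}_{a,b})$ lies in the convex hull of the continuous curve

$$
z\mapsto\int_z^1(1,g_{00},g_{01},g_{10},g_{11})\,du\ \in\mathbb R^5,\qquad 0\le z\le1.
$$

By the Fenchel–Bunt theorem, $e_s$ can be replaced by a mixture of five functions $\mathbb I(u\ge z)$ without changing (4). The ten thresholds split $(0,1)$ into at most 11 intervals, on each of which $e_0$ and $e_1$ are constant. Replace each $g_{ab}$ by its averages over these intervals. This preserves (4) and monotonicity.

The probabilities and function values of an 11-level model range over a compact set, and the constraints are closed. Hence $\Theta$ is compact.

**(ii)** By (4),

$$
\operatorname{Cov}(e_s,g_{am})=(2m-1)\,\pi_{m.as}\,(p_{1.ams}-\theta_{am}). \tag{11}
$$

Either extreme of $VE(m)$ over (3) requires $\theta_{am}=p_{1.ams}$ for some $a,s$, together with $\theta_{a'm}=p_{1.a'}$ for $a'=1-a$.

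Suppose that a model has $\theta_{am}=p_{1.ams}$. Then (11) vanishes at $s$ but not at $1-s$. The latter fact shows that $g_{am}$ is not constant, so the former forces $e_s$ to be constant. Applying (11) in arm $a'$ gives $\theta_{a'm}=p_{1.a'ms}\ne p_{1.a'}$.

Neither extreme is therefore attained on $\Theta$. Since $VE(m)$ is continuous on this compact set, both gaps are positive. ∎

## C Proof of Proposition 3: rare infections

**(i)** Take $U$ uniform and let

$$
h_s(x)=\frac{E\{1-e_s(U)\mid U>x\}}{1-\pi_s},
$$

extended by continuity to $x=1$. Each $h_s$ is nonnegative and nonincreasing, with $h_s(0)=1$. The range of $(h_0,h_1)$ is thus a compact chain.

Write $g_{am}(u)=\Pr(X\le u)$. Fubini's theorem and (5) give

$$
\theta_{am}=E(1-X),\qquad r_{ams}=\frac{E\{(1-X)h_s(X)\}}{E(1-X)} .
$$

Hence each $r_{am}$ is an average of points of this one chain, and $\Theta\subset\Theta_0$. The inequalities $r_{ams}\le1$ and Assumption 3 give (3).

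Parts (ii) and (iii) need a converse. For $0<\eta<1$, write $r^\eta=(1-\eta)r+\eta(\frac12,\frac12)$.

**Lemma 1.** *Let $r_1,\dots,r_n$ lie in the convex hull of a chain. There exist a finite-valued $U$, nondecreasing $[0,1]$-valued functions $e_s$ with $Ee_s=\pi_s$, and nonnegative nondecreasing functions $f_j$ with $Ef_j=1$, such that*

$$
E\{(1-e_s)f_j\}=(1-\pi_s)\,r^\eta_{js}\qquad\text{for all }j,s.
$$

*Proof.* Finitely many points of the chain suffice. Adding the corners, write them as $(1,1)=h^0\ge\dots\ge h^N=(0,0)$, and let $r_j=\sum_i\omega_{ji}h^i$ be convex combinations. Put $\epsilon=\eta/(2-\eta)$ and

$$
k^i=(1-\epsilon)h^i+\epsilon(1-i/N)(1,1).
$$

Both coordinates of $k^i$ decrease strictly from 1 to 0. With $\sigma_j=\sum_i\omega_{ji}(1-i/N)$,

$$
r_j^\eta=(1-\eta/2)\sum_i\omega_{ji}k^i+(\eta/2)\{(1-\sigma_j)k^0+\sigma_jk^N\}.
$$

Thus $r_j^\eta=\sum_i\omega'_{ji}k^i$ for convex weights $\omega'_{ji}$.

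For $0<\kappa<1$, let $U\in\{0,\dots,N\}$ satisfy $\Pr(U\ge i)=\kappa^i$. Set $e_s(N)=1$ and

$$
1-e_s(i)=(1-\pi_s)\frac{k_s^i-\kappa k_s^{i+1}}{1-\kappa},\qquad i<N.
$$

As $\kappa\to0$, the right side tends to $(1-\pi_s)k_s^i$, which lies in $(0,1)$ and decreases strictly in $i$. For small $\kappa$, therefore, $e_s$ is nondecreasing and $[0,1]$-valued.

A telescoping sum gives $E(1-e_s\mid U\ge i)=(1-\pi_s)k_s^i$. In particular, $Ee_s=\pi_s$. Now take $f_j=\sum_i\omega'_{ji}\kappa^{-i}\,\mathbb I(U\ge i)$. ∎

**(ii)** For small $\eta$, an interior quadruple has the form $(\tilde r_{am}^{\,\eta})$ with $(\tilde r_{am})\in\mathcal C$. Apply Lemma 1 to $(\tilde r_{am})$ and set $g_{am}=\lambda\theta_{am}f_{am}$. These functions are at most 1 for all small $\lambda$. By (5), they reproduce the scaled risks, and their means are $\lambda\theta_{am}$. Scaling preserves Assumption 3.

**(iii)** Apply Lemma 1 to $(r_{am})$ and set

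$$
g_{a0}=\lambda\theta_{a0}f_{a0},\qquad g_{a1}=\lambda(\theta_{a1}f_{a1}+\sqrt\eta),
$$

with $\lambda=\lambda(\eta)$ small enough that these are at most 1. By (5), the risks and causal means, divided by $\lambda$, converge to the given ones as $\eta\to0$.

It remains to check Assumption 3. Without the term $\sqrt\eta$, the model's differences $\theta_{a1}-p_{1.a}$ and $p_{1.a}-\theta_{a0}$, divided by $\lambda$, are within $O(\eta)$ of nonnegative numbers. That term raises them by $\sqrt\eta\Pr(B=0\mid A=a)$ and $\sqrt\eta\Pr(B=1\mid A=a)$, respectively. Both are therefore positive for small $\eta$.

Finally, a valid bound holds in each of these models. If it is incidence-free and continuous, it holds in the limit at $\theta$. ∎

## D Proof of Proposition 4: two points

Inequality (6) holds exactly when at least one of the following does:

$$
\begin{aligned}
&\text{(I)}\ \ y_1(x_0-x_1)\le y_0(1-x_1), &&\text{(II)}\ \ x_0(y_1-y_0)\le x_1(1-y_0),\\
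&\text{(III)}\ \ y_1(x_0-y_0)\le x_1(1-y_0), &&\text{(IV)}\ \ x_0(y_1-x_1)\le y_0(1-x_1).
\end{aligned}
$$

One of the left sides is nonpositive unless

$$
\min(x_0,y_1)>\max(x_1,y_0). \tag{12}
$$

Exchanging both the points and the coordinates preserves (12), swaps (I) with (II), and swaps (III) with (IV). We use this symmetry twice.

**Necessity.** We may assume (12), so that $x$ and $y$ are incomparable. Take a finite chain whose hull contains them, and join consecutive points by segments. The result is a connected chain. By the Fenchel–Bunt theorem,

$$
x=(1-\nu)P+\nu P',\qquad y=(1-\mu)Q+\mu Q',
$$

with $P\le P'$ and $Q\le Q'$ on the chain and $\nu,\mu\in[0,1]$. By symmetry, assume $P\le Q$. Then $Q\le P'$, since otherwise $x\le y$.

If $Q'\le P'$, then $P\le y\le P'$. Hence $x_0-y_0\le\nu(1-y_0)$ and $\nu y_1\le x_1$, which give (III).

Otherwise $P\le Q\le P'\le Q'$. In coordinate 0,

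$$
x_0\le(1-\nu)Q_0+\nu P'_0,\qquad y_0\ge(1-\mu)Q_0+\mu P'_0 .
$$

Since $x_0>y_0$, we have $\nu>\mu$. The same two inequalities then give

$$
\mu x_0\le\nu y_0,\qquad(1-\nu)(1-y_0)\le(1-\mu)(1-x_0). \tag{13}
$$

In coordinate 1, $x_1\ge\nu P_1'$ and $y_1\le(1-\mu)P_1'+\mu$. Therefore

$$
1-y_1\ge(1-\mu)(1-x_1/\nu). \tag{14}
$$

*Case $\nu\ge x_0$.* Here $x_1<\nu$, so (13) and (14) give

$$
1-y_1\ge(1-\nu y_0/x_0)(1-x_1/\nu).
$$

The right side is concave in $\nu\in[x_0,1]$. The inequality thus also holds at $\nu=x_0$, which is (II), or at $\nu=1$, which is (IV).

*Case $\nu<x_0$.* By (13), $x_0<1$ and $\nu\ge\nu_0:=(x_0-y_0)/(1-y_0)$. If $\nu_0\le x_1$, then (III) holds. Otherwise $x_1<\nu$, and (13) and (14) give

$$
1-y_1\ge\frac{1-y_0}{1-x_0}(1-\nu)(1-x_1/\nu).
$$

The right side is concave in $\nu\in[\nu_0,x_0]$. The inequality thus also holds at $\nu=\nu_0$, which is (III), or at $\nu=x_0$, which is (II).

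**Sufficiency.** Comparable points form a chain. Points on the same side of the diagonal lie in the hull of $(0,0)$, $(1,1)$ and one other corner. In every remaining case, (12) holds after possibly exchanging $x$ and $y$. By symmetry, it suffices to treat (I) and (IV).

Under (I), put $t=y_0/y_1$ and use the chain $(0,0),(t,0),(t,1),(1,1)$. Its hull contains $y=y_1(t,1)$. It contains $x$ because $x_1\le x_0\le x_1+t(1-x_1)$.

Under (IV), use the chain $(0,0),(0,x_1),x,(x_0,1),(1,1)$. Its hull contains $y$ because $y_0<x_0$ and $y_0\le y_1\le x_1+y_0(1-x_1)/x_0$. ∎

## E Proof of Proposition 5: the total effect

**Validity.** The proof of Proposition 3(i) places $x=r_{00}$ and $y=r_{11}$ in the hull of a chain without using Assumption 3. In particular, $0<\theta_{11}\le p_{1.111}$. Put

$$
\xi=\frac{\theta_{11}}{p_{1.111}},\qquad \tau=\frac{\theta_{11}/\theta_{00}}{p_{1.111}/p_{1.000}},\qquad \xi_*=\frac{\beta+o_0}{1+o_0}.
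$$

We must show that $\tau\le1-\alpha\beta/D$. The definitions give

$$
x=\frac{\tau}{\xi}(1,1-\alpha),\qquad \xi(1-y_0)=\beta+o_0(1-\xi),\qquad \xi(1-y_1)=o_1(1-\xi). \tag{15}
$$

Since $x,y\in[0,1]^2$, we have $\max(\tau,\xi_*)\le\xi\le1$. Thus $\beta\le1$. As $\alpha,\beta>0$ by (7), also $D>0$.

Inequality (6) implies $x_0y_1+x_1y_0-x_1-y_0\le0$. Multiplying by $\xi^2$ and using (15) turns this into $F(\xi)\le0$, where

$$
F(z)=\tau\{\alpha\beta-(o_1-\alpha o_0)(1-z)\}-(1+o_0)(z-\xi_*)(z-\tau).
$$

Suppose that $D(1-\tau)<\alpha\beta$. The function $F$ is concave, so we obtain a contradiction if it is positive at both ends of $[\max(\tau,\xi_*),1]$.

At the right end, $F(1)=\alpha\beta-(1-\tau)(1-\beta+\alpha\beta)>0$.

At the left end, the second term of $F$ vanishes, and we need $(o_1-\alpha o_0)(1-z)<\alpha\beta$. This is immediate if $o_1\le\alpha o_0$. Otherwise there are two cases.

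- If $\alpha(\beta+o_0)\le(1-\beta)o_1$, the product is at most $D(1-\tau)<\alpha\beta$.
- If $\alpha(\beta+o_0)>(1-\beta)o_1$, the product is at most $(o_1-\alpha o_0)(1-\beta)/(1+o_0)$. The case condition says exactly that this is less than $\alpha\beta$.

This proves (8).

**Optimality.** Set $\tau=1-\alpha\beta/D$, which is positive by the first part. If $D=1-\beta+\alpha\beta$, take $\xi=1$ in (15). Then (I) holds with equality. Otherwise take $\xi=\tau$. The case condition in the definition of $D$ gives $\tau\ge\xi_*$, and $1-y_1=\alpha(1-y_0)$, which is equality in (II).

In both cases $x,y\in[0,1]^2$ and $y_0\le y_1$, so (6) holds in both orders. By Proposition 4, we may apply Lemma 1 to $x$ and $y$. Set

$$
g_{00}=g_{01}=\lambda(\xi/\tau)\,p_{1.000}\,f_x,\qquad g_{10}=g_{11}=\lambda\,\xi\,p_{1.111}\,f_y,
$$

with $\lambda$ small. Assumption 3 holds with equality, and $VE_T$ equals the right side of (8). As $\eta\to0$, the risks $p_{1.11s}$ and $p_{1.00s}$, divided by $\lambda$, converge to the given ones. The claim follows by continuity. ∎

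## F Proof of Proposition 6: Structures (b)–(d)

**Validity.** Let $\theta_{ams}=E(Y^{a,m}\mid A=a,S=s)$. By randomization, $\theta_{am}=\sum_s\gamma_{s.a}\theta_{ams}$. Consistency and Chebyshev's inequality, applied given $(A,S)$, show that

$$
p_{1.a0s}\le\theta_{a0s}\le1-p_{00.as},\qquad p_{11.as}\le\theta_{a1s}\le p_{1.a1s}. \tag{16}
$$

For fixed $(a,m)$, write these intervals as $[l_s,h_s]$. The pairs in them with $\theta_{am0}\le\theta_{am1}$ form a nonempty convex set. Its least element is $(l_0,\max_s l_s)$ and its greatest is $(\min_s h_s,h_1)$. Averaging over $s$ and imposing Assumption 3 gives exactly $[L_{am},H_{am}]$.

**Sharpness.** We first reproduce the law of $(A,S,B)$ with each $e_s$ a nondecreasing indicator function. Under Structure (b), take $U$ uniform and $e_s=\mathbb I(U>1-\pi_s)$.

Under Structure (d), take $U\in\{0,1,2\}$ and $B=\mathbb I(U+S\ge2)$. By (10), for each $b$ there is a number $w_b$ such that

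$$
n_{ab}:=\Pr(S=1-b,B=b\mid A=a)\le w_b\le\Pr(B=b\mid A=a)\qquad\text{for both }a.
$$

In arm $a$ and for $b=0,1$, give the values $(U,S)=(2b,1-b),\ (2b,b),\ (1,b)$ the respective masses

$$
n_{ab},\qquad w_b-n_{ab},\qquad \Pr(B=b\mid A=a)-w_b .
$$

This reproduces the law of $(S,B)$, and $U$ has the same law in both arms.

Now take any $\theta$ in the box, and numbers $\theta_{ams}$ that average to it and satisfy (16) and Assumption 4. Define the infection probability at $(a,m,s,u)$ to be $p_{1.ams}$ where $e_s(u)=m$, and

$$
\frac{\theta_{ams}-p_{1m.as}}{1-\pi_{m.as}}
$$

elsewhere. By (16), this function is $[0,1]$-valued and nondecreasing in $u$. It reproduces the risks and has conditional mean $\theta_{ams}$, as required.

**Comparison with (9).** The number $p_{1.a1}$ averages $p_{1.a10}$ and $p_{1.a11}$ with positive weights. When $\pi_{1.a1}>\pi_{1.a0}$, the weight on $s=1$ exceeds $\gamma_{1.a}$.

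If $p_{1.a11}<p_{1.a10}$, then $H_{a1}=p_{1.a11}<p_{1.a1}$. If $p_{1.a11}>p_{1.a10}$, then $H_{a1}$ puts less weight on the larger risk, so again $H_{a1}<p_{1.a1}$.

For $b=0$, the weight on $s=1$ is below $\gamma_{1.a}$, and the same two cases give $L_{a0}>p_{1.a0}$. ∎
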